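# HOW FAST CAN THE LATTICE BE REFINED IN STOCHASTIC APPROXIMATION BY ISOTONIC REGRESSION?

Claude

*Autonomous unpublished manuscript*

Mukerjee's procedure takes observations on a fixed lattice, next to the root of the isotonic fit. We study its one-observation version on nested dyadic lattices of mesh $h_n\to0$. For a locally bounded regression function with a single sign change, and under Mukerjee's first moment condition, the estimate always converges almost surely, and the limit is the root if $\sum h_n=\infty$. Faster refinement can trap it at a wrong point. For normal errors, a continuous regression function and $h_n\asymp n^{-\beta}$, the procedure is strongly consistent if and only if $\beta\le1$. When linear interpolation of the fit is replaced by a midpoint rule, the condition becomes $\beta\le\log2/\log(3/2)=1.709\ldots$. The possible wrong limits are also described.

**1. Introduction.** Suppose that at any real $x$ an experimenter can observe a random variable $Y_x$ with unknown mean $m(x)$, and wishes to find the point $\theta$ at which $m$ passes from negative to positive values. Robbins and Monro [12] solved this problem by a recursion with prescribed step sizes. Mukerjee [10] proposed instead to fit an isotonic regression to all the data and to observe next to its root, on a lattice of mesh $h$. He proved that the estimate eventually stays between the nearest lattice points at which $m$ is negative and positive.

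The lattice was introduced for the convenience of the experimenter, but the method depends on it. Without a lattice, and with continuous responses, every observation is taken at a new point. The successive brackets are then nested, and one observation of the wrong sign excludes $\theta$ forever. With a fixed lattice, on the other hand, the procedure is only guaranteed to find $\theta$ to the accuracy of the mesh. This suggests letting the mesh decrease during the experiment, and raises the question of how fast it may do so.

We find the critical rates. A wrong sign can be corrected only by observing again at the same point, and the procedure does so only after it has come within one mesh of that point. Progress towards $\theta$ is therefore a race between the refinement and the exploration of a branching process of intervals. If intervals are halved and a wrong sign has probability $p$, crossing an interval of $2^k$ cells takes about $(1+p)^k$ observations. For normal errors $p\to1/2$ near the root, which explains the constant $\log2/\log(3/2)$. Linear interpolation makes very unequal cuts near the root, and has a different threshold.

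The later work on this procedure known to us keeps the lattice fixed. Dupač and Herkenrath [5] compare it with other procedures on the integers, and Dupač [4] and Charamza [2] study variants based on quasi-isotonic regression. Oron, Azriel and Hoff [11] treat related dose-finding designs on a fixed set of doses. That sampling at a least squares estimate can lead to a wrong limit was shown for a linear model by Lai and Robbins [9]. Bisection can be protected against noise by explicit backtracking (Feige et al. [6]) or by a sequential test at each point (Frazier, Henderson and Waeber [7]). The procedure studied here uses neither device. We know of no earlier consistency criterion for it with a decreasing mesh. Our proofs of trapping use the additive martingale of a branching process (Biggins [1]), and $\log_2(1+p)$ is the dimension of the boundary of a Galton–Watson tree (Hawkes [8]).

**2. Model and procedure.** Let $Z_x=Y_x-m(x)$. We assume throughout that

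(1) $m$ is bounded on bounded sets, $\sup_{x\le t}m(x)<0$ for all $t<\theta$, and $\inf_{x\ge t}m(x)>0$ for all $t>\theta$;

(2) $\int_0^\infty\sup_xP(|Z_x|\ge t)\,dt<\infty$.

Condition (2) is the tail condition of [10]. Monotonicity of $m$ is not required. By *normal errors* we mean that every $Z_x$ is $N(0,1)$. Any other constant variance reduces to this by rescaling the responses.

Let $1=h_0\ge h_1\ge\cdots$ be fixed powers of $1/2$ tending to zero, and put
$$\kappa=\inf\{s>0:\textstyle\sum_nh_n^s<\infty\},\qquad\inf\emptyset=\infty .$$
Thus $\kappa=1/\beta$ when $h_n\asymp n^{-\beta}$.

We start at $x_1=0$. Given $x_n$ and the past, $y_n$ has the law of $Y_{x_n}$. The distinct points among $x_1,\dots,x_n$ are called *sites*, and the open intervals between adjacent sites are *gaps*. Let $m_n$ be the least squares non-decreasing fit at the sites. Let $a_n$ be the largest site with $m_n<0$, and $b_n$ the smallest site with $m_n>0$. By Lemma 1 below, one of three cases occurs.

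a) $m_n$ is negative at all sites, or positive at all sites. Then $\theta_n$ is the largest site plus 1, or the smallest site minus 1, respectively.

b) $m_n$ vanishes at exactly one site. Then $\theta_n$ is that site.

c) $(a_n,b_n)$ is a gap, called the *current* gap. Then $\theta_n$ is given by one of the rules
$$\text{(P)}\quad\frac{\theta_n-a_n}{b_n-\theta_n}=\frac{|m_n(a_n)|}{m_n(b_n)},\qquad\qquad\text{(M)}\quad\theta_n=\frac{a_n+b_n}2 .$$

If $\theta_n\in h_n\mathbb Z$, we take $x_{n+1}=\theta_n$. Otherwise a fair coin selects one of the two points of $h_n\mathbb Z$ adjacent to $\theta_n$. This step is *stage* $n$.

Rule (P) is Mukerjee's polygonal rule. The long step in a) and the coin are the options proposed in Remarks A and B of [10]. The midpoint rule (M) corresponds to extending $m_n$ by its value at the nearest site.

**3. Asymptotic results.**

THEOREM 1. *Under* (1) *and* (2), *with either rule, $\theta_n$ converges a.s. to a finite limit $\theta_\infty$. If $\sum h_n=\infty$, then $\theta_\infty=\theta$ a.s.*

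THEOREM 2. *Use rule* (P). *Assume* (1), *normal errors, and that $m$ is continuous.*

(A) *$\theta_\infty=\theta$ a.s. if and only if $\kappa\ge1$.*

(B) *If $m$ is also bounded, there are $c>0$ and $\kappa_0<1$, depending only on $m$, such that for $\kappa_0<\kappa<1$,*
$$\tfrac18\,10^{-1/(1-\kappa)}\le\operatorname{ess\,sup}|m(\theta_\infty)|\le e^{-c/(1-\kappa)} .$$

For $x\ne\theta$, let $p(x)$ be the conditional probability, given $Y_x\neq0$, that $Y_x$ and $m(x)$ have opposite signs.

THEOREM 3. *Use rule* (M). *Assume* (1) *and* (2), *that every $Y_x$ takes both signs with positive probability, and that $p$ is continuous off $\theta$. A point $x\ne\theta$ belongs to the support of $\theta_\infty$ if $\log_2(1+p(x))>\kappa$, and does not if $\log_2(1+p(x))<\kappa$. In particular, for normal errors and continuous $m$, $\theta_\infty=\theta$ a.s. if and only if $\kappa\ge\log_2(3/2)$.*

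*Notation.* Let $V_n(B)$ be the number of the first $n$ observations taken in the set $B$, and $S_n(B)$ their sum. We call $S_n(x)=S_n(\{x\})$ the *total* at $x$, and put $A_n(r,t)=S_n[r,t]/V_n[r,t]$.

We realize the observations by attaching to each dyadic $x$ a *stack* $Y_{x,1},Y_{x,2},\dots$ of independent copies of $Y_x$, the stacks being independent. Let $\mathcal F_n$ be generated by $(x_i,y_i)_{i\le n}$, and $\mathcal G_n$ by $\mathcal F_n$ and the entire stacks at $x_1,\dots,x_n$. If $x_{n+1}$ is a new site, we say that it is *born* at stage $n$. Given its location and $\mathcal G_n$, its stack still has the original law.

A point is a *wall* if all partial sums of its stack are negative. The procedure is symmetric under $(x,y)\mapsto(-x,-y)$, so we argue only to the left of $\theta$.

We begin with five lemmas, valid for both rules.

LEMMA 1. *At time $n$, all sites to the left of $x_n$ have negative totals, and all sites to its right have positive totals. At each site, $m_n$ has the sign of the total. Moreover*
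$$m_n(a_n)=\max_{r\le a_n}A_n(r,a_n),\qquad m_n(b_n)=\min_{t\ge b_n}A_n(b_n,t).\tag{3}$$

PROOF. Suppose the first assertion holds at time $n$. Fit the negative sites, the zero site if there is one, and the positive sites separately. Fitted values are averages within each group, so the three fits join to form a non-decreasing function, which must be $m_n$. This gives the signs, and the max–min formula gives (3).

Now $x_{n+1}$ is an outward step, or the zero site, or a point of $[a_n,b_n]$. In each case the sites to its left are negative and those to its right are positive. This completes the induction. ∎

In particular, no observation is taken to the left of a site whose total is negative.

LEMMA 2. *Let $t<\theta$.*

(i) *There is $q>0$ such that every $x\le t$ is a wall with probability at least $q$.*

(ii) *For each $R$, the expected number of visits to $[-R,R]$ of a random walk with steps $Y_x$ is bounded, uniformly in $x\le t$ and in the starting value.*

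(iii) *Almost surely $(x_n)$ is bounded. Almost surely, for all rationals $r<r'<\theta$, if $x_n\in(r,r')$ infinitely often, then some site in $(r,r')$ has a negative total for all large $n$.*

PROOF. Let $m\le-\mu<0$ on $(-\infty,t]$. By (2) the $Z_x$ are uniformly integrable. Chung's theorem [3] states that for a uniformly integrable family of centered laws, $P(\sup_{j\ge i}|\bar Z_j|>\epsilon)\to0$ uniformly as $i\to\infty$, where $\bar Z_j$ is the sample mean. Hence there is an $i$ such that, with probability at least $3/4$, the partial sums at $x$ are below $-2R$ from step $i$ on. Applying this at visits to $[-R,R]$ gives (ii).

Together with Markov's inequality for the first $i$ steps, it also gives a constant $C$ such that all partial sums are at most $C$ with probability at least $1/2$. Since the $Z_x$ are centered and uniformly integrable, $P(Z_x\le\mu/2)$ is bounded below. Requiring more than $2C/\mu$ initial steps to be at most $-\mu/2$ now proves (i).

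By (i), there is a.s. a wall among the integers below $\min(0,\theta-1)$, and the procedure cannot pass it. With symmetry this gives boundedness. If infinitely many sites are born in $(r,r')$, one of them is a.s. a wall. Otherwise, if $(r,r')$ is visited infinitely often, some site in it is observed infinitely often, and its total tends to $-\infty$. ∎

Fix an open interval $J$ with $|J|\le1$ and $\sup J<\theta$, and fix $n_0\ge1$. Let $\tau$ be the first $n\ge n_0$ at which case a) occurs, or $a_n\notin J$, or $\theta_n+h_n\notin J$. Then $x_{n+1}\in J$ for $n_0\le n<\tau$. Let $N_k$ be the number of births at stages $n\in[n_0,\tau)$ with $h_n=2^{-k}$.

LEMMA 3. *Let $w_n>0$ be non-increasing with $\sum w_n=\infty$. Suppose that for every $n_0$,*
$$E\sum_{n_0\le n<\tau}w_n1\{x_{n+1}\text{ is new}\}<\infty .\tag{4}$$
*Then $\theta_n$ converges to a point of $J$ with probability zero. This conclusion holds, in particular, if for some $0<s<\kappa$ and every $n_0$ we have $EN_k=O(2^{ks})$.*

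PROOF. Let $m\le-\mu<0$ on $J$, and put $\Psi_n=\sum_{x\in J}S_n(x)^+$. Choose $R$ with $E(|Z_x|+\mu-R)^+\le\mu/4$ for all $x$. For $n_0\le n<\tau$ let
$$e_n=P(|S_n(x_{n+1})|\le R\mid\mathcal F_n)\in\{0,\tfrac12,1\}.$$

If $e_n=0$, the coin chooses between $a_n$ and $b_n$, whose totals are below $-R$ and above $R$ respectively. An observation with error $Z$ raises $\Psi$ by at most $(Z-R)^+$ if taken at $a_n$, and by at most $Z-\mu+(\mu-R-Z)^+$ if taken at $b_n$. The expected increment is then at most $-\mu/4$. In every case it is at most $\sup_xE|Z_x|$. Hence
$$E(\Psi_{n+1}-\Psi_n\mid\mathcal F_n)\le-\mu/4+Ce_n .$$
Multiplying by $w_n$, summing, and using $w_{n+1}\le w_n$, we obtain
$$\frac\mu4E\sum_{n_0\le n<\tau}w_n\le w_{n_0}E\Psi_{n_0}+CE\sum_{n_0\le n<\tau}w_ne_n .$$

Apply Lemma 2(ii) to each site, at its birth or at time $n_0$. It shows that the last expectation is at most a constant times the sum of $n_0w_{n_0}$ and the expectation in (4). Thus $\tau<\infty$ a.s. But if $\theta_n$ converges to a point of $J$, Lemma 2(iii) shows that $\tau=\infty$ for some $n_0$.

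For the last assertion take $w_n=h_n^{s'}$ with $s<s'<\kappa$. ∎

LEMMA 4. *Let $n_1\ge n_0$ be non-random, with $h_{n_1}=2^{-k}$. Call a site present at time $n_1$ active if it equals $b_n$ for some $n\in[n_1,\tau)$. The expected number of active sites is $O(k)$, uniformly in $n_1$.*

PROOF. At most one active site lies outside $J$. Among the negative sites in $J$, the $i$th from the right can be active only if $i$ negative totals become positive. Given $\mathcal F_{n_1}$, this has probability at most $(1-q)^i$.

The remaining sites in $J$ are all the sites of $[x,\sup J)$, for some $x\in J\cap2^{-k}\mathbb Z$, and none of them is a wall. For fixed $x$, the probability that $i$ sites are born in this interval before any wall is at most $(1-q)^i$. So the probability that there are at least $i$ remaining sites is at most $2^k(1-q)^i$. ∎

To prove trapping we shall *mark* certain gaps, starting with one gap $\Gamma$ at time $n_0$. When a marked gap is current it may be *discarded*, or replaced by marked subintervals. Let $X_n$ be the sum of the $s$th powers of the lengths of the gaps marked at time $n$ and of those already discarded.

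LEMMA 5. *Suppose $X_n\ge|\Gamma|^s+M_n$, where $M$ is a centered martingale with $\sup_nEM_n^2\le C|\Gamma|^{2s}$. Then $\liminf X_n\ge|\Gamma|^s/2$ with probability at least $1/(1+4C)$. On this event, if the discarded gaps contribute less than $|\Gamma|^s/2$ in all, there is a marked gap at every time.*

PROOF. Apply Cantelli's inequality to $\lim M_n$. ∎

PROOF OF THEOREM 1. The sequences $\theta_n$ and $x_n$ have the same limit points. By Lemma 2(iii) they are bounded, and any limit point below $\theta$ equals $u=\liminf x_n$.

Suppose $u<v=\limsup x_n$. By symmetry we may assume $u<\theta$. Choose a non-dyadic rational $t$ in $(u,\min(v,\theta))$. It is not a limit point, so the gap containing $t$ decreases to an interval with endpoints $a_*<t<b_*$.

Call $n$ an upcrossing if $x_n<t<x_{n+1}$, and a downcrossing if $x_{n+1}<t<x_n$. Both occur infinitely often. By Lemma 1, at every late crossing the current gap is the one containing $t$, and $x_{n+1}$ is an endpoint of the next gap containing $t$. Hence $\theta_n\to b_*$ along upcrossings and $\theta_n\to a_*$ along downcrossings. Under (M) this is impossible.

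Under (P), it means that $|m_n(a_n)|/m_n(b_n)$ tends to infinity along upcrossings and to zero along downcrossings. Let $n<n'<n''$ be late consecutive crossings, with $n$ an upcrossing. The data left of $t$ agree at times $n$ and $n'$, and the data right of $t$ agree at times $n'$ and $n''$. By (3),
$$|m_{n''}(a_{n''})|\ge2m_{n''}(b_{n''})=2m_{n'}(b_{n'})\ge4|m_{n'}(a_{n'})|=4|m_n(a_n)| .$$
So $|m_n(a_n)|\to\infty$ along upcrossings.

By (3) again, $|m_n(a_n)|$ is at most the absolute average of all observations left of $t$. Lemma 2 of [10] states that, under (2), the average of the errors observed in a fixed set tends to zero a.s. when that set is visited infinitely often. Since $m$ is locally bounded, the average left of $t$ stays bounded. This contradiction proves convergence.

Now let $\sum h_n=\infty$. The walls in $J$ that become sites are born in increasing order, and one born at stage $n$ exceeds its predecessor by at least $h_n$. The sum of $h_n$ over their birth stages is therefore at most $|J|+1$. Each new site in $J$ is a wall with conditional probability at least $q$. So (4) holds for $w_n=h_n$, with bound $(|J|+1)/q$. Lemma 3, applied to countably many intervals on each side of $\theta$, gives $\theta_\infty=\theta$ a.s. ∎

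We treat the midpoint rule next, since it is the simpler one.

PROOF OF THEOREM 3. Under (M) all gaps are dyadic intervals. A current gap is halved unless its length is $h_n$, in which case one of its endpoints is observed again.

*Points outside the support.* Let $J$ have dyadic endpoints, and suppose that $p(\cdot)\le p$ on $J$, with $\log_2(1+p)<\kappa$. Fix $k$, and consider only the stages counted in $N_k$.

Suppose an interval $I\subset J$ of length $2^{j-k}$ is halved at $z$. The first nonzero observation at $z$ is positive with probability at most $p$. If it is negative, the left half of $I$ can be halved only after $z$ has been observed with $(z,z+2^{-k})$ as the current gap. At that time the $j-1$ points $z+2^{i-k}$, $0\le i\le j-2$, are sites with positive totals. They were born after $z$, and none is a wall. Thus, given the past when $I$ is halved, the expected number of its halves that are halved in turn is at most
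$$1+p+(1-q)^{j-1}.$$
Multiplying over generations, the expected number of births in $I$ is at most $ke^{1/q}(1+p)^k$.

Only a bounded number of halved intervals are not contained in $J$. A maximal halved interval contained in $J$ is either a half of one of these, or a gap present at the first stage considered, with an active right endpoint. By Lemma 4, $EN_k=O(k^2(1+p)^k)$. Lemma 3 gives $P(\theta_\infty\in J)=0$.

*Points in the support.* Now suppose $p(\cdot)\ge p$ on $J$, with $s=\log_2(1+p)>\kappa$. Choose a dyadic interval of length at most 1 with closure in $J$, and an irrational $z$ in its left half. Let $\Gamma$ be its right half.

With positive probability, each of the first $n_0$ observations has the sign of $x_i-z$. If $n_0$ is large, then on this event $\Gamma$ is a gap with positive totals at both ends, and $a_{n_0}\in J$. Take $n_0$ so large that also $\sum_{n\ge n_0}h_n^s<|\Gamma|^s/2$. With conditional probability at least $q$, the total at $a_{n_0}$ stays negative forever. Condition on these events, which belong to $\mathcal G_{n_0}$, and mark $\Gamma$.

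When a marked gap is current, discard it if its length is $h_n$. Otherwise replace it by its right half and, with probability $p$, by its left half as well. Using auxiliary randomization, arrange that the left half is marked only if the first nonzero observation at the midpoint is positive. Once the right endpoint of a marked gap has a positive total, it is not observed while the gap remains marked. So $\theta_n\le\sup\Gamma$ as long as a marked gap exists.

Since $(1+p)2^{-s}=1$, the sequence $X_n$ is a martingale. The expected number of marked intervals of length $2^{-i}|\Gamma|$ is at most $(1+p)^i$, so
$$\operatorname{Var}X_n\le|\Gamma|^{2s}\sum_{i\ge0}(1+p)^i\,2^{-2s(i+1)}=|\Gamma|^{2s}\sum_{i\ge0}(1+p)^{-i-2}.$$
At most one gap is discarded at each stage. By Lemma 5, with positive probability the marks never die out, and then $\theta_\infty\in[a_{n_0},\sup\Gamma]\subset J$.

Continuity of $p$ now gives both assertions about the support. For normal errors and continuous $m$, $p(x)=\Phi(-|m(x)|)$ is less than $1/2$ and tends to $1/2$ at $\theta$. This gives the last assertion. ∎

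Under (P) the cuts depend on the whole sample. The next two lemmas control them from above and from below. Both assume rule (P) and normal errors, so case b) has probability zero.

LEMMA 6. *Let $1/2<s<1$, $\sum h_n^s<\infty$ and $\epsilon=\frac12\,10^{-1/(1-s)}$. If $m\ge-\epsilon/4$ on $J$, then $P(\theta_\infty\in J)>0$.*

PROOF. We first steer the procedure into a suitable state. Fix an irrational $z\in J$. Require the first $n_1$ observations to lie in $[-2,-1]$ when taken left of $z$, and in $[1,2]$ when taken right of $z$. Once $z$ is bracketed, $\theta_n$ lies in the middle third of the gap containing $z$. So for a large fixed $n_1$ this gap $(a,b)$ has its closure in $J$.

For the next $n_0-n_1$ stages, require the coin to round down, and the $i$th observation to bring the total at its site into $(-2^{-i-1},0)$. Put $r=x_{n_1+1}$. The first of these stages removes at most two thirds of the current gap. By (3), the stage following the $i$th observation removes a fraction at most $2^{-i-1}$. Thus $\Gamma=(a_{n_0},b)$ satisfies
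$$|\Gamma|\ge h_{n_1}/6,\qquad S_{n_0}[r,a_{n_0}]>-\tfrac12,\qquad V_{n_0}[r,a_{n_0}]\ge n_0-n_1 .$$
These requirements have positive probability for every $n_0$. Condition on such a history, and mark $\Gamma$.

Put $h_n'=\max(h_n,n^{-2})$. When a marked gap of length $L$ is current, discard it if $L<h'_n/\epsilon$ or $|m_n(a_n)|>\epsilon$. Otherwise write $x_{n+1}=a_n+vL$. If $v=0$, change no marks. If $v>0$, replace the gap by its right piece and, if $y_{n+1}\in[1,2]$, by its left piece as well.

By induction, all sites at or beyond the right end of a marked gap have averages at least 1, and are not observed while it remains marked. Indeed, this property gives $m_n(b_n)\ge1$, so that $v\le\epsilon+h_n/L\le2\epsilon$ whenever the gap is not discarded.

The probability that $y_{n+1}\in[1,2]$ exceeds $0.1$. Given $\mathcal G_n$ and $x_{n+1}$, the expected increment of $X$ at a cut is therefore at least
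$$L^s\{(1-v)^s-1+0.1v^s\}\ge L^s(0.1v^s-v)\ge0,$$
because $v^{1-s}\le0.1$. Its conditional variance is at most $(vL)^{2s}$.

Say that a piece has generation $g$ if $g$ left pieces, itself included, occur in its ancestry. The left pieces of generation $g$ are disjoint and have lengths at most $(2\epsilon)^g|\Gamma|$. Hence
$$\sum(vL)^{2s}\le|\Gamma|^{2s}\sum_{g\ge1}(2\epsilon)^{g(2s-1)},$$
and Lemma 5 applies, given $\mathcal G_{n_0}$, with $C$ depending only on $s$.

Consider three events:

- the event of Lemma 5;
- the total at $a_{n_0}$ stays negative forever;
- $\sum_{n_0<i\le n}(y_i-m(x_i))\ge-\epsilon n/4$ for all $n>n_0$.

The first two hold together with probability at least $q/(1+4C)$. The probability of the third tends to one as $n_0\to\infty$. So for large $n_0$ all three hold with positive probability.

Suppose they hold and a marked gap of generation $g$ is current at stage $n$. A marked gap that is cut by this stage has length at least $n^{-2}$, so $g\le2\log_2n+1$. All observations after time $n_0$ lie in $[a_{n_0},b)$. Exactly $g$ of them lie to the right of $a_n$, and these have values in $[1,2]$. Consequently
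$$S_n[r,a_n]\ge-\tfrac12-\epsilon n/2-2g,\qquad V_n[r,a_n]\ge n-n_1-g .$$
If $n_0$ is large, (3) gives $|m_n(a_n)|\le\epsilon$.

Thus gaps are discarded only for being short. They contribute at most $\epsilon^{-s}\sum_{n\ge n_0}(h'_n)^s$, which is less than $|\Gamma|^s/2$ for large $n_0$. The marks never die out, and $\theta_\infty\in[a_{n_0},b]\subset J$. ∎

LEMMA 7. *For each $\Lambda\ge1$ there is $c>0$ with the following property. If $-\Lambda\le m\le-\mu$ on $J$, where $0<\mu\le1/2$, then for every $n_0$,*
$$EN_k=O\big(2^{k(1-c/\log(1/\mu))}\big).$$

PROOF. Put $K=2^k$ and measure lengths in units of $2^{-k}$, so that gaps have length at most $K$. Throughout, $k$ is large. Constants $c,C$ depend only on $\Lambda$, while those implied by $O(\cdot)$ may depend on everything except $k$.

Call a point a *strong wall* if all partial sums of its stack are at most $-1$. In $J$ this has probability at least $\Phi(-2)(1-e^{-2\mu})\ge\mu/50$. We take $q=\mu/50$.

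*Step 1: bounds on the fitted values.* For fixed $B\subset J$ and $D>0$, exponential supermartingales show that each of the events
$$\sup_n\{S_n(B)+\tfrac12\mu V_n(B)\}\ge D,\qquad\inf_n\{S_n(B)+\tfrac32\Lambda V_n(B)\}\le-D\tag{5}$$
has probability at most $e^{-\mu D}$.

Take $D=5\mu^{-1}\log K$. Let $\sigma$ be the first time at which either level in (5) is reached for some interval $B\subset J$ with endpoints in $2^{-k}\mathbb Z$, or at which one of the first $n_0$ observations exceeds $D$ in absolute value. Then $P(\sigma<\infty)=O(K^{-2})$.

Since $N_k\le K$, it suffices, up to an error $O(k)$, to count births in the *window* of stages
$$n_0+4D/\mu\le n<\min(\tau,\sigma),\qquad h_n=2^{-k}.$$
The window, if not empty, begins at a non-random time $n_1$. Within it,
$$m_n(b_n)\le D,\qquad|m_n(a_n)|\le2\Lambda,\qquad\tfrac12\mu V_n[r,a_n]\le|S_n[r,a_n]|+2D\quad(r\le a_n).\tag{6}$$
The first and third bounds follow from the definition of $\sigma$, since at most $n_0$ observations lie outside $J$. For the second, the positive sites in $J$ carry fewer than $2D/\mu$ observations. The negative sites in $J$ therefore carry at least $2D$, and their average is at least $-2\Lambda$.

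If $S_n(a_n)\le-1$, then (3) and (6) give $|m_n(a_n)|\ge\mu/(5D)$. Hence
$$S_n(a_n)\le-1\quad\text{implies}\quad\theta_n-a_n\ge(b_n-a_n)/\lambda_0,\qquad\lambda_0=6D^2/\mu=O(k^2).\tag{7}$$

A site $x$ born at stage $n$ of the window is called a *child* of $b_n$, and we put $L_x=x-a_n$. The children of a site appear in increasing order. A gap is *large* if its length is at least $K^{1/2}$, and $x$ is *large* if $L_x\ge K^{1/2}$.

*Step 2: a site has few children at each scale.* For a site $b$, let $M_b$ be the positive part of the supremum of the running averages of its stack, and put $M=\min(M_b,D)$. Consider the children of $b$ born while its left gap is large and has length in $(\ell/2,\ell]$. We claim that, given the past and the stack of $b$ when the first of them is born,
$$\text{their expected number is at most }C\mu^{-3}(1+M).\tag{8}$$

Group these children into consecutive triples $x,x',x''$. It suffices to show that each triple, with conditional probability at least $c$, either is never completed or satisfies
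$$x''-x'\ge c\mu^3\ell/(1+M),\tag{9}$$
since at most $C\mu^{-3}(1+M)$ such advances fit into length $\ell$. We may therefore argue as if the stages described below are in the window and the left gap of $b$ remains large and of the given scale.

Require that $Y_{x,1}\le-1$ and that the next coin rounds down. By (7), $x'$ is then born at the next stage, with $d_0=x'-x\ge K^{1/4}$. Require also $Y_{x',1}\in[1,2]$ and $Y_{x',2}\le-3$. These requirements have probability at least $c$.

Let $\omega\le M$ be the fitted value at $b$ when $x'$ is born, and put $\lambda=1+2\Lambda/\min(1,\omega)$. Until $x'$ is observed again, no site at or beyond it is observed, and its fitted value is at least $\min(1,\omega)$. By (6), whenever the left gap of $x'$ is current and has length $d$, we have $x'-\theta_n\ge d/\lambda$. A new child of $x'$ thus lies at distance at least $d/(2\lambda)$ from it, and $x'$ can be observed again only when $d<\lambda$.

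Before that happens, $x'$ must therefore acquire a child at a distance in $[(2\lambda)^i,(2\lambda)^{i+1})$, for every $i\ge0$ with $(2\lambda)^{i+1}\le d_0$. Let $\xi_i$ indicate that the first such child is a strong wall, with $\xi_i=1$ if it is never born. Revealing these indicators in order of birth shows that they dominate independent Bernoulli$(q)$ variables. For such a variable $\xi$ we have $Ee^{4(q/8-\xi)}\le1$. So, with probability at least $1-e^{-4}$,
$$1+\sum_{i<I}\xi_i\ge qI/8\qquad\text{for all }I\text{ with }(2\lambda)^I\le d_0.$$

Let $n$ be the time of the second observation at $x'$. All sites up to $x'$ then have negative totals, and $S_n(x')\le-1$. Taking $I=\lfloor\log d/\log2\lambda\rfloor$, we obtain
$$|S_n[x'-d,x']|\ge\frac{q(I+1)}{16}\ge\frac{q\log(6d)}{32\log2\lambda},\qquad1\le d\le d_0.\tag{10}$$

The points of $(x,x')$ were all unobserved when $x'$ was born. Apply the first bound of (5) to each $[x'-d,x')$, at level $\mu^{-1}\log(10d^2)$. Except on an event of probability $\sum_d(10d^2)^{-1}<1/6$,
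$$\tfrac12\mu V_n[x'-d,x']\le|S_n[x'-d,x']|+2\mu^{-1}\log(6d),\qquad1\le d<d_0.\tag{11}$$
Including $x'$ is harmless here, since it has two observations and total at most $-1$.

For intervals $[r,x']$ with $r\le x$, use instead the last bound of (6), where $2D\le40\mu^{-1}\log d_0$, together with (10) for $d=d_0$. In both cases the average over $[r,x']$ has absolute value at least $c\mu^2q/\log2\lambda$. The fitted value at $b$ is still $\omega$, so
$$\frac{|m_n(x')|}{m_n(b)}\ge\frac{c\mu^3}{\omega\log2\lambda}\ge\frac{c\mu^3}{1+M},$$
with a smaller $c$ in the last expression. If the next coin rounds down, $x''$ is born at once and satisfies (9). Rounding is negligible because $\ell\ge K^{1/2}$ and $M=O(k)$. This proves (8).

*Step 3: many sites have no children.* Call a child *remote* if its distance from its parent is at least $K^{1/4}$. Put $\pi_x=0.9$ if $x$ is remote, and $\pi_x=1-q$ otherwise. We claim that, given the past at its birth, $x$ has a child with probability at most $\pi_x$.

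A wall has no children, so only remote sites need attention. With probability greater than $0.15$ we have $Y_{x,1}\le-1$. Then $x$ must be observed again before it can have a child. Until then, (7) shows that each cut of its right gap leaves next to $x$ at least a fraction $1/(2\lambda_0)$ of that gap. Moreover $x$ can be observed only when that gap is shorter than $\lambda_0$.

Hence at least $j=\log(K^{1/4}/\lambda_0)/\log(2\lambda_0)$ sites must first be born between $x$ and its parent, and none of them can be a wall. This has probability at most $(1-q)^j$, which tends to zero as $k\to\infty$. The claim follows.

*Step 4: a contraction.* Let $\delta=c_1\mu^8<e^{-5}$, with $c_1=c_1(\Lambda)$ chosen below. Define $s$ by $\delta^{s-1}=1.05$, so that $0.99<s<1$. Let $b$ be a large site born in the window, and write $L=L_b$.

At most one large child of $b$ is not remote. Write its $L_x$ as $(1-\varphi)L$, with $\varphi=1$ if there is none. The values $L_x$ of the other children sum to at most $\varphi L$. Therefore the large children with $L_x\ge\delta L$ satisfy
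$$\sum\pi_xL_x^s\le\{0.9\,\delta^{s-1}\varphi+(1-q)(1-s\varphi)\}L^s\le(1-q)L^s .$$

For the large children with $L_x<\delta L$, apply (8) at the scales $\ell=2^{-j}L$. Doob's inequality for running averages gives $EM_b\le2$. Their expected contribution is thus at most
$$C\mu^{-3}L^s\sum_{j\ge0}\min(\delta,2^{-j})^s\le4C\mu^{-3}\delta^{1/2}L^s .$$
Choose $c_1$ so that this is at most $0.45\,qL^s$. By Step 3, conditionally on the past at the birth of $b$,
$$E\sum_{x\text{ a large child of }b}\pi_xL_x^s\le(1-q/2)\,\pi_bL_b^s.\tag{12}$$

Let $Q$ be the sum of $\pi_xL_x^s$ over all large sites born in the window. By (8), any site that has children has on average $O(k^2)$ born in large gaps. By Lemma 4, on average $O(k)$ of the sites present at time $n_1$ have children. So (12) gives
$$EQ\le(1-q/2)EQ+O(k^3K^s).$$
Since $Q$ is bounded, $EQ=O(k^3K^s)$. The expected number of large sites is therefore $O(k^3K^{s/2})$, and the expected number of births in large gaps is $O(k^5K^{s/2})$.

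Every other birth lies in a gap of length less than $K^{1/2}$ that was either produced by a birth in a large gap, or was present at time $n_1$ with an active right endpoint. Hence $EN_k=O(k^5K^{(1+s)/2})$. Finally, $1-s=\log1.05/\log(1/\delta)\ge c/\log(1/\mu)$. ∎

PROOF OF THEOREM 2. If $\kappa\ge1$, Lemmas 7 and 3 show that every $x\ne\theta$ has a neighborhood of probability zero for $\theta_\infty$. If $\kappa<1$, choose $s\in(\max(\kappa,1/2),1)$. Since $m$ is continuous and vanishes at $\theta$, Lemma 6 applies to an interval just left of $\theta$. This proves (A).

For (B), take $\Lambda=\max(1,\sup|m|)$ and $\kappa$ close to 1. If $|m(x)|>e^{-c/(1-\kappa)}$, we can choose $\mu\le1/2$ with $\mu<|m(x)|$ and $1-c/\log(1/\mu)<\kappa$. Lemmas 7 and 3 then exclude $x$ from the support of $\theta_\infty$.

Conversely, letting $s\downarrow\kappa$ in Lemma 6 shows that the support contains every $x<\theta$ with $|m(x)|<\frac18\,10^{-1/(1-\kappa)}$. The intermediate value theorem gives the lower bound. ∎

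**4. Remarks.** A) The condition $\sum h_n=\infty$ resembles the condition on the gains in [12], but no counterpart of square summability is needed. It is not necessary either. With normal errors and continuous $m$, both rules are consistent for $h_n\asymp1/(n\log^2n)$.

B) The two rules fail in different ways. Take normal errors and $m(x)=x-\theta$ near $\theta$, with $m$ continuous, bounded and non-decreasing. Under (M), for $\kappa$ slightly below $\log_2(3/2)$, the support of $\theta_\infty$ is exactly the interval
$$|x-\theta|\le\Phi^{-1}(2-2^\kappa),$$
whose width grows linearly as $\kappa$ leaves its critical value. Under (P) failure begins at slower rates of refinement, but the largest error vanishes faster than any power of $1-\kappa$. We have not determined the best constant in the exponent of Theorem 2(B).

C) In bio-assay, let the response probability be continuous and strictly increasing with values in $(0,1)$, and let $\theta$ be the dose at which it equals $\alpha$. Take $Y_x$ to be the response indicator minus $\alpha$. Theorem 3 shows that rule (M) is strongly consistent if and only if
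$$\kappa\ge\log_2(1+\max(\alpha,1-\alpha)).$$
The median dose thus tolerates the fastest refinement.

D) The proofs use the order of signs in Lemma 1, which depends on taking one observation at a time. We make no claim for the version of [10] that observes both neighbors of $\theta_n$ at once. Theorem 3 also leaves open the behavior on an interval where $\log_2(1+p(x))$ is identically equal to $\kappa$.

## REFERENCES

[1] BIGGINS, J. D. (1977). Martingale convergence in the branching random walk. *J. Appl. Probab.* **14** 25–37.

[2] CHARAMZA, P. (1989). Non-standard stochastic approximation scheme. IIASA Working Paper WP-89-023.

[3] CHUNG, K. L. (1951). The strong law of large numbers. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 341–352.

[4] DUPAČ, V. (1987). Quasi-isotonic regression and stochastic approximation. *Metrika* **34** 117–123.

[5] DUPAČ, V. and HERKENRATH, U. (1984). On integer stochastic approximation. *Aplikace matematiky* **29** 372–383.

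[6] FEIGE, U., RAGHAVAN, P., PELEG, D. and UPFAL, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23** 1001–1018.

[7] FRAZIER, P. I., HENDERSON, S. G. and WAEBER, R. (2019). Probabilistic bisection converges almost as quickly as stochastic approximation. *Math. Oper. Res.* **44** 651–667.

[8] HAWKES, J. (1981). Trees generated by a simple branching process. *J. London Math. Soc.* (2) **24** 373–384.

[9] LAI, T. L. and ROBBINS, H. (1982). Iterated least squares in multiperiod control. *Adv. in Appl. Math.* **3** 50–73.

[10] MUKERJEE, H. G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. *Ann. Statist.* **9** 1020–1025.

[11] ORON, A. P., AZRIEL, D. and HOFF, P. D. (2009). Convergence of nonparametric long-memory Phase I designs. arXiv:0908.2616.

[12] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.
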